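# A short proof of learning under unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Grant, Meneghel, and Tourky, an individual updates a family of Dirichlet priors while her state space grows. Their main theorem concerns conditionally exchangeable data and a bounded measurable payoff that depends on the actions known at a fixed date. It states that her upper and lower expectations converge almost surely to the limit of the true conditional expectations. We prove it by comparing all of her beliefs with one average, taken over the periods $n+1,\dots,n+n^2$. The proof consists of one application of the convergence theorem for bounded martingales, one second moment computation, and one two-sided inequality. It needs no auxiliary martingale, no Kronecker lemma, and no Cesàro lemma.

## 1 Introduction

A rule for revising beliefs should eventually agree with the evidence. When awareness grows, this is not automatic: early observations say nothing about actions discovered later, and the state space itself keeps changing. Why should beliefs settle down, and why on the right value?

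Grant, Meneghel, and Tourky [2018] answer this question for an individual who entertains every Dirichlet prior with a given concentration parameter and every history compatible with her records. Their main result, Theorem 4.2, assumes that the data are conditionally exchangeable. It shows that her upper and lower expectations of a bounded measurable payoff, defined on the actions known at a fixed date, have the same almost sure limit as the true forecast of that payoff.[^1]

This paper gives a simpler proof of the whole theorem. The idea is to replace the sample mean by the mean over the *window* of periods $n+1,\dots,n+n^2$, using the last such window that the individual has observed in full. The window has three useful features:

1. *It starts late*: for large $n$, the relevant actions are already known and the true forecasts are already near their limit.

2. *It is long*: the average forecast error over the window has second moment $O(n^{-2})$, which is summable.

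3. *It carries almost all the weight*: the prior, the early records, and the most recent observations together have vanishing weight in each of her beliefs.

The argument is best compared with two lines of work. First, the shortest earlier route that we know goes through the strong law of Berti, Pratelli, and Rigo [2004, Theorem 2.2]. For bounded payoffs, they show that the true forecasts form a convergent martingale. They then build a second martingale from the forecast errors with weights $1/k$, bound it in $L^2$, and apply martingale convergence again. Kronecker's lemma removes the weights, and Cesàro's lemma handles the average of the forecasts. To obtain the theorem, one must still compare the individual's beliefs with the sample mean. Grant, Meneghel, and Tourky [2018, Lemmas C.1 and C.2] follow this method, with two auxiliary series and two applications of Kronecker's lemma. Battiston and Cappello [2026, Theorem 1] also use the method, for a wider class of processes. We keep its first step and the orthogonality of the forecast errors. We dispense with the second martingale, the second appeal to martingale convergence, and both summation lemmas.

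Second, summing second moments over samples of size $n^2$ is the device of Rajchman [1932]; see Chung [2001, Theorem 5.1.2]. Used in the ordinary way, it leaves three tasks: interpolating between squares, averaging the forecasts, and passing from sample means to beliefs. Delaying the start of the sample lets one inequality do all three, and this is our contribution. Delayed sums themselves are classical [Lai, 1974]. The inequality has the form of the bounds of Walley [1996] for the imprecise Dirichlet model, and it uses nonnegativity to interpolate, as Etemadi [1981] does.

Sections 2 and 3 recall the model. Section 4 states the theorem and discusses its scope. The proof is in the Appendix.

## 2 Data and discoveries

### 2.1 The data generating process

Let $\mathbb A$ be a countable set of actions and $\mathbb C$ a Polish space of consequences. The data are random variables $X_1,X_2,\dots$ on a probability space $(\Omega,\mathscr F,\mu)$, with values in $\mathbb C^{\mathbb A}$ under its Borel σ-algebra. The coordinate $a(X_k)$ is the consequence of action $a$ in period $k$. Write $\mathscr G_t=\sigma(X_1,\dots,X_t)$. The following condition goes back to Kallenberg [1988].

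**Definition 2.1.** The data are *conditionally exchangeable* if, for each $k\geq1$, the vectors $(X_1,\dots,X_k,X_{k+1})$ and $(X_1,\dots,X_k,X_{k+2})$ have the same law.

### 2.2 What the individual observes

The actions known in period $t$ form a finite nonempty set $A_t$, where the sequence $A_0\subseteq A_1\subseteq\cdots\subseteq\mathbb A$ is given. In period $k$ the individual sees only the restriction $X_k|_{A_k}$. She starts with a finite nonempty set $C_0\subseteq\mathbb C$ of known consequences, and at the end of period $t$ she contemplates

$$
\widehat C_t=C_0\cup\{a(X_k): 1\leq k\leq t,\ a\in A_k\}\cup\{\theta_t\}.
$$

The symbol $\theta_t\notin\mathbb C$ stands for a consequence that she has yet to discover. Let $\widetilde{\mathbb C}=\mathbb C\cup\{\theta_0,\theta_1,\dots\}$, with the σ-algebra generated by the Borel subsets of $\mathbb C$ and the singletons $\{\theta_t\}$. Let $\mathscr B_t$ be the product σ-algebra on $\widetilde{\mathbb C}^{A_t}$.

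## 3 The individual's inferences

### 3.1 States and beliefs

Her state space in period $t$ is the finite set $\widehat S_t=\widehat C_t^{A_t}$. The histories compatible with her records form the finite nonempty set

$$
\widehat H_t=\big\{(h_1,\dots,h_t)\in(\widehat S_t)^t:\ h_k|_{A_k}=X_k|_{A_k}\text{ for }k=1,\dots,t\big\}.
$$

Fix a concentration parameter $\alpha>0$, and let $\Delta(\widehat S_t)$ be the set of probability measures on $\widehat S_t$. Updating each Dirichlet prior along each compatible history gives her set of beliefs

$$
\mathbb P\mid\widehat H_t=\left\{\frac{\alpha}{\alpha+t}\,\pi+\frac1{\alpha+t}\sum_{k=1}^t\delta_{h_k}:\ \pi\in\Delta(\widehat S_t),\ h\in\widehat H_t\right\}. \tag{1}
$$

For our purposes, (1) is the definition of this set.

### 3.2 Upper and lower expectations

Fix a period $t'\geq1$. A *payoff* is a bounded, $\mathscr B_{t'}$-measurable function $g\colon\widetilde{\mathbb C}^{A_{t'}}\to\mathbb R$. Its upper and lower expectations in period $t\geq t'$ are[^2]

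$$
U_t(g)=\max_{\rho\in\mathbb P\mid\widehat H_t}\ \sum_{s\in\widehat S_t}g(s|_{A_{t'}})\rho(s),
\qquad
L_t(g)=\min_{\rho\in\mathbb P\mid\widehat H_t}\ \sum_{s\in\widehat S_t}g(s|_{A_{t'}})\rho(s).
$$

**Remark 3.1.** Both are $\mathscr G_t$-measurable. Indeed, by linearity it suffices to take $\pi=\delta_s$ in (1). A pair $(s,h)$ is specified by filling each coordinate of $s$, and each unobserved coordinate of $h$, with an entry from a fixed finite list: the constants in $C_0\cup\{\theta_t\}$ and the variables $a(X_k)$ with $k\leq t$ and $a\in A_k$. Thus $U_t(g)$ and $L_t(g)$ are the maximum and minimum of finitely many $\mathscr G_t$-measurable variables.

## 4 Consistency

### 4.1 The main result

The theorem says that the most optimistic belief, the most pessimistic belief, and the true forecast agree in the long run.

**Theorem 4.1** (Grant, Meneghel, and Tourky [2018, Theorem 4.2]). *Suppose that $(X_t)_{t\geq1}$ is conditionally exchangeable, and let $t'\geq1$. For each bounded, $\mathscr B_{t'}$-measurable $g\colon\widetilde{\mathbb C}^{A_{t'}}\to\mathbb R$, there is a random variable $V_g$ such that $\mathbb E_\mu[g(X_{t+1}|_{A_{t'}})\mid\mathscr G_t]\to V_g$ $\mu$-a.s. and*

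1. $\mathbb E_\mu[U_t(g)\mid\mathscr G_t]=U_t(g)\to V_g$ *$\mu$-a.s.;*

2. $\mathbb E_\mu[L_t(g)\mid\mathscr G_t]=L_t(g)\to V_g$ *$\mu$-a.s.*

The proof uses conditional exchangeability only to show that the true forecasts converge. Conclusions 1 and 2 therefore hold for any process and payoff whose true forecasts converge almost surely.

### 4.2 Families of payoffs

The original statement draws these conclusions for each $g$ in a *countably generated* family $\mathbb G$. This means that uniform convergence of the true forecasts over $\mathbb G$ can be checked on a countable subfamily. Theorem 4.1 covers every payoff, so it contains that statement.

In both statements, the exceptional null set may depend on $g$. By taking a union, one null set serves for any countable family. It then serves for any family whose three limits exist and agree at every sample point where those of some fixed countable subfamily do. A condition on the true forecasts alone does not guarantee a common null set, as the next remark shows.

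**Remark 4.2.** Take a single action, let the $X_k$ be independent and uniform on $\mathbb C=[0,1]$, and let $\mathbb G$ consist of the indicators of countable subsets of $[0,1]$. All true forecasts are zero, so $\mathbb G$ is countably generated. Choose a set $K$ of positive integers with no asymptotic density. For almost every $\omega$ the values $X_k(\omega)$ are distinct, and then the indicator $g\in\mathbb G$ of $\{X_k(\omega):k\in K\}$ satisfies

$$
L_t(g)(\omega)=\frac{|K\cap\{1,\dots,t\}|}{\alpha+t},
$$

which has no limit.

## Appendix

### A Proof of Subsection 4.1

Beyond elementary properties of expectations and conditional expectations, we use one textbook fact, a special case of Doob's convergence theorem: *a martingale with values in $[0,1]$ converges almost surely* [Williams, 1991, Theorem 11.5].

*Proof of Theorem 4.1.* An increasing affine transformation of $g$ acts in the same way on every quantity in the statement, so assume that $0\leq g\leq1$. For $k\geq1$, put

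$$
Y_k=g(X_k|_{A_{t'}}),\qquad M_k=\mathbb E_\mu[Y_{k+1}\mid\mathscr G_k]\in[0,1].
$$

*The forecasts converge.* By Definition 2.1, $Y_{k+1}$ and $Y_{k+2}$ have the same integral over each event in $\mathscr G_k$. Hence $\mathbb E_\mu[M_{k+1}\mid\mathscr G_k]=\mathbb E_\mu[Y_{k+2}\mid\mathscr G_k]=M_k$. So $(M_k)$ is a martingale with values in $[0,1]$. Let $V_g$ be its almost sure limit.

*The window averages have the same limit.* Let $W_n=\{n+1,\dots,n+n^2\}$ and $D_k=Y_k-M_{k-1}$, and set

$$
B_n=\frac1{n^2}\sum_{k\in W_n}Y_k,\qquad R_n=\frac1{n^2}\sum_{k\in W_n}D_k.
$$

We have $|D_k|\leq1$, and $\mathbb E_\mu[D_jD_k]=\mathbb E_\mu\big[D_j\,\mathbb E_\mu[D_k\mid\mathscr G_{k-1}]\big]=0$ for $j<k$. Therefore

$$
\mathbb E_\mu\Big[\sum_{n\geq1}R_n^2\Big]=\sum_{n\geq1}\frac1{n^4}\sum_{k\in W_n}\mathbb E_\mu[D_k^2]\leq\sum_{n\geq1}\frac1{n^2}<\infty,
$$

so $R_n\to0$ almost surely. Since $B_n-R_n$ is an average of terms $M_k$ with $k\geq n$,

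$$
|B_n-V_g|\leq|R_n|+\sup_{k\geq n}|M_k-V_g|\to0\qquad\mu\text{-a.s.}
$$

*Every belief is close to a window average.* For $t\geq t'(t'+1)$, let $n\geq t'$ be the integer with $n(n+1)\leq t<(n+1)(n+2)$. Each $k\in W_n$ satisfies $t'\leq k\leq t$. Thus $A_{t'}\subseteq A_k$, and $g(h_k|_{A_{t'}})=Y_k$ for every $h\in\widehat H_t$. In any belief (1), the periods in $W_n$ have total weight $\lambda_t=n^2/(\alpha+t)$ and contribute exactly $\lambda_tB_n$ to the expectation of $g$. The remaining weight contributes between $0$ and $1-\lambda_t$. Hence

$$
\lambda_tB_n\ \leq\ L_t(g)\ \leq\ U_t(g)\ \leq\ \lambda_tB_n+1-\lambda_t.
$$

As $t\to\infty$, we have $n\to\infty$ and $\lambda_t\to1$, so both ends converge to $V_g$ almost surely. By Remark 3.1, conditioning on $\mathscr G_t$ leaves $U_t(g)$ and $L_t(g)$ unchanged. $\square$

[^1]: All references to the statements and proofs of that paper are to the version of April 12, 2018.

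[^2]: Grant, Meneghel, and Tourky write the sum as $\sum g(\psi_t(X_{t+1}|_{A_t})|_{A_{t'}})\,\rho[\psi_t(X_{t+1}|_{A_t})]$, where $\psi_t$ replaces undiscovered consequences by $\theta_t$. This is the expectation under $\rho$, with the perceived next state $s=\psi_t(X_{t+1}|_{A_t})$ ranging over $\widehat S_t$.
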